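# How Robust Is an Auction Counterfactual? The Width of RMAC Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust multi-agent counterfactual prediction (RMAC) replaces a structural point prediction with an interval. The interval contains every outcome that can occur when agents have regret at most $\epsilon$ in both the logged and the counterfactual game. We ask how its width depends on the pair of games, and answer the question for revenue in symmetric first-price, second-price and all-pay position auctions. When the two auctions overlap enough, each bound lies $\sqrt{2\epsilon}\,(J+o(1))$ from the point prediction, for an explicit integral $J$ that does not depend on the payment rules. Otherwise the square-root rate fails, and we find the exact rate. For one item and a smooth value distribution, logs with $n$ bidders determine revenue with $m$ bidders to order $\sqrt\epsilon$ if $m>n/2$, to order $\sqrt\epsilon\log(1/\epsilon)$ if $m=n/2$, and only to order $\epsilon^{m/n}$ if $m<n/2$. We also determine the worst case over all bid distributions, the effect of a reserve price, and an asymptotically best position auction to log.

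## 1 Introduction

A platform has logged bids from one auction and wants to know what another would earn. If bidders best respond exactly, every position auction answers this question equally well given enough data. The bids reveal the value distribution, and the value distribution determines counterfactual revenue.

Real bidders optimize approximately. Peysakhovich, Kroer and Lerer (2019), henceforth PKL, proposed reporting the best and worst counterfactual outcomes consistent with regret at most $\epsilon$ in both games. They computed these RMAC bounds numerically and found that their width varies greatly between counterfactuals. For two uniform bidders they gave a heuristic in which the counterfactual game moves revenue by $\sqrt{2\epsilon}$, and the logged game by a similar amount. This leaves the analyst unable to tell in advance which logs support which conclusions.

Our main contribution is a formula for the width. It compares the ranks from which the counterfactual auction draws its revenue with the ranks at which the logged auction makes mistakes costly. This comparison plays the role that overlap plays in off-policy evaluation.

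The formula confirms PKL's heuristic in their example, but the square-root law turns out to have a limited range. One can add any number of bidders to a market without losing it, while removing half of them destroys it. We give the exact rate for every pair of position auctions, both for smooth values and for worst-case data.

We then use the formula to choose the log. One $n$-bidder position auction works for all counterfactual position auctions with at most $n$ bidders. The uncertainty due to its log is at most about $(\pi n/2)^{1/4}$ times the uncertainty that would remain if values were known, and no position auction does asymptotically better.

### 1.1 Related Work

That second-order losses can have first-order effects goes back to Akerlof and Yellen (1985). Chetty (2012) derived square-root bounds on elasticities from this idea, and Allen and Rehbeck (2020) bound counterfactuals for approximately quasilinear consumers. These bounds concern single-agent choice. In our setting each agent's mistakes change the incentives of the others.

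We borrow several ideas from the econometrics of auctions. Recovering pseudo-values from bids is due to Guerre, Perrigne and Vuong (2000), and Larsen and Zhang (2018) read values off the slopes of a convex menu. Haile and Tamer (2003) obtain bounds under weak behavioral assumptions. Nekipelov, Syrgkanis and Tardos (2015) describe the values that rationalize a bidder's play with regret $\epsilon$. Our envelopes in the Appendix are sets of this kind.

The quantile description of position auctions, and the problem of choosing one that supports all counterfactuals, come from Chawla, Hartline and Nekipelov (2017). They study sampling error under exact equilibrium. We study the error that survives unlimited data, and find that it ranks designs very differently.

The closest sharp results on approximate equilibria are those of Agrawal (2026) and Chemla (2026). They show that the worst revenue loss of an $\epsilon$-correlated equilibrium of a complete-information first-price auction has leading term $2\sqrt{2v_2\epsilon}$, where $v_2$ is the second-highest value. Their solution concept differs from ours, and they have neither private values nor an inference step. Hartline, Shah and von Allmen (2026) allow private values but bound welfare in the limit of large supply.

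## 2 Position Auctions

Bidders have independent, identically distributed types in $[0,1]$ and quasilinear utility.

**Definition 1.** A *position auction* has $n\ge2$ bidders and weights $1\ge\alpha_1\ge\dots\ge\alpha_n=0$ with $\alpha_1>0$. Bids lie in $[0,\infty)$ and are sorted as $b_{(1)}\ge\dots\ge b_{(n)}$, with ties broken uniformly. The $k$th bidder receives allocation $\alpha_k$. She pays $\alpha_kb_{(k)}$ (first-price), $b_{(k)}$ (all-pay), or $\sum_{j=k}^{n-1}(\alpha_j-\alpha_{j+1})b_{(j+1)}$ (second-price).

A bidder at rank $q\in[0,1]$ of the bid distribution has expected allocation
$$x(q)=\sum_{k<n}(\alpha_k-\alpha_{k+1})x_k(q),\qquad x_k'(q)=(n-1)\binom{n-2}{k-1}q^{n-k-1}(1-q)^{k-1},\quad x_k(0)=0.$$
We call $x$ the *allocation rule*. Its derivative is positive on $(0,1)$.

**Definition 2.** A symmetric *$\epsilon$-Bayesian Nash equilibrium* ($\epsilon$-BNE) is a joint law of a type and a bid $(\Theta,B)$ such that, almost surely, $B$ is within $\epsilon$ of optimal for $\Theta$ when the opponents' bids are independent copies of $B$.

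Strategies may be mixed or non-monotone, and ties may have positive probability.

A *quantile function* is a nondecreasing map $u:[0,1]\to[0,1]$. If types have a strictly increasing quantile function $u$, the standard exact equilibrium has rank $q$ bid
$$\beta_u(q)=\frac1{x(q)}\int_0^qu\,dx,\qquad \int_0^qu\,dx,\qquad\text{or}\qquad u(q)$$
in the three formats respectively. We write $H_u$ for its bid distribution. Its revenue is $\int_0^1n(1-q)x'(q)u(q)\,dq$ (Myerson, 1981).

## 3 The Width of the RMAC Bounds

Fix a logged auction $\mathcal G$ with $n$ bidders and rule $x$, and a counterfactual auction $\mathcal G'$ with $m$ bidders and rule $y$. Their formats may differ. Counterfactual revenue gives rank $q$ the weight
$$w(q)=m(1-q)y'(q).$$

In PKL's revelation game each logged bid is assigned a type and a counterfactual bid. Their algorithm and mathematical program require both resulting regrets to be at most $\epsilon$. We use the population version of this requirement.

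**Definition 3.** Given a logged bid distribution $H$, a law of $(\Theta,B,B')$ is *feasible* if $B\sim H$, $(\Theta,B)$ is an $\epsilon$-BNE of $\mathcal G$, and $(\Theta,B')$ is an $\epsilon$-BNE of $\mathcal G'$. The *RMAC bounds* $R^+_\epsilon$ and $R^-_\epsilon$ are the supremum and infimum of revenue in $\mathcal G'$ over feasible laws. Their *width* is $W_\epsilon(H)=R^+_\epsilon-R^-_\epsilon$, or zero if no law is feasible.

**Question 1.** *How does $W_\epsilon$ depend on the pair $(\mathcal G,\mathcal G')$ as $\epsilon\to0$?*

Suppose first that the data look like exact equilibrium play, as in PKL's experiments. Thus $H=H_{v_0}$, where $v_0$ is the quantile function of an atomless distribution $F_0$. The point prediction is $R_0=\int wv_0$. We call $F_0$ *smooth* if it has a continuous positive density on $[0,1]$. With $v_0'$ the almost-everywhere derivative, define
$$J_x=\int_0^1w\sqrt{v_0'/x'}\,dq,\qquad J_y=\int_0^1w\sqrt{v_0'/y'}\,dq.$$
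The second integral is always finite. The first need not be.

**Theorem 1.** *Let $F_0$ be atomless. If $F_0$ is smooth, or if $\int w^2/x'<\infty$, then*
$$\lim_{\epsilon\to0}\frac{R^\pm_\epsilon-R_0}{\sqrt{2\epsilon}}=\pm(J_x+J_y).$$
*For every atomless $F_0$, the extreme revenues over $\epsilon$-BNE of $\mathcal G'$ with type distribution exactly $F_0$ are $R_0\pm\sqrt{2\epsilon}\,(J_y+o(1))$.*

All proofs are in the Appendix. The term $J_y$ is the uncertainty that no data could remove, and $J_x$ is the cost of learning values from $\mathcal G$.

To see where the formula comes from, take a bidder at rank $q$ whose type is $d$ away from the type her bid suggests. Her regret is about $x'd^2/(2v_0')$, so $d$ can be as large as $\sqrt{2\epsilon v_0'/x'}$. This calculation does not prove the upper bound. A feasible law can have gaps, atoms and ties at scale $\sqrt\epsilon$, and individual bidders in $\mathcal G'$ can then move further. The main step of the proof shows that such structure gains nothing in aggregate.

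## 4 When the Square-Root Law Fails

Let $a_0$ be the number of positions of $\mathcal G$ with weight zero, and $a_1$ the number with the top weight. Define $c_0,c_1$ in the same way for $\mathcal G'$. Then
$$x'(q)\asymp q^{a_0-1}(1-q)^{a_1-1},\qquad w(q)\asymp q^{c_0-1}(1-q)^{c_1}.\tag{1}$$
Here $\asymp$ means equality up to positive constant factors. These may depend on the auctions, and on $F_0$ when it is fixed.

**Theorem 2.** *Let $F_0$ be smooth and let $\gamma=\min\left\{\frac{c_0+1}{a_0+1},\frac{c_1+2}{a_1+1}\right\}$. As $\epsilon\to0$,*
$$W_\epsilon(H_{v_0})\asymp\begin{cases}\sqrt\epsilon&\gamma>1/2,\\ \sqrt\epsilon\,\log(1/\epsilon)&\gamma=1/2,\\ \epsilon^\gamma&\gamma<1/2.\end{cases}$$

A bidder who almost always loses, or almost always wins, can bid carelessly at little cost. The square-root law fails when the counterfactual draws too much of its revenue from such bidders.

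We can also remove every assumption on the data. Let $W^*_\epsilon=\sup_HW_\epsilon(H)$, where $H$ ranges over all bid distributions, and put
$$g=\frac w{\sqrt{x'}}+\frac w{\sqrt{y'}}.$$

**Theorem 3.** *Let $\gamma^*=\min\left\{\frac{c_0}{a_0},\frac{c_1+1}{a_1}\right\}$. If $\gamma^*>1/2$, or equivalently $\int w^2/x'<\infty$, then*
$$W^*_\epsilon=2\sqrt{2\epsilon}\,\big(\|g\|_2+o(1)\big).$$
*If $\gamma^*=1/2$, then $W^*_\epsilon\asymp\sqrt{\epsilon\log(1/\epsilon)}$. If $\gamma^*<1/2$, then $W^*_\epsilon\asymp\epsilon^{\gamma^*}$.*

The condition $\int w^2/x'<\infty$ is the finite-variance condition for importance sampling from $x'$ to $w$, although our model has no sampling error.

## 5 Choosing the Logged Auction

Suppose the designer must choose $\mathcal G$ before knowing the counterfactual question or the value distribution. Theorem 1 suggests comparing the cost of the log with the unavoidable uncertainty.

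**Definition 4.** The *inflation factor* $\Lambda(\mathcal G)$ is the supremum of $J_x/J_y$ over smooth $F_0$ and position auctions $\mathcal G'$ with at most $n$ bidders.

**Theorem 4.** *As $n\to\infty$, the smallest inflation factor of an $n$-bidder position auction is $(1+o(1))(\pi n/2)^{1/4}$. This is achieved by taking $\alpha_1=1$ and*
$$\alpha_k-\alpha_{k+1}\ \propto\ \sqrt{\frac n{k(n-k)}}+\frac{n\log n}{k(n-k)}.$$

This auction sells a random number of units, drawn from an arcsine law with a little extra mass at the ends. The constant, and the idea of reinforcing the ends, have counterparts in universal coding (Shtarkov, 1987; Xie and Barron, 2000).

The proof shows that $\Lambda^2=\max_k\sup_qx_k'(q)/x'(q)$. Evenly spaced weights, for which $x'=1$, therefore give $\Lambda=\sqrt{n-1}$. Chawla, Hartline and Nekipelov use an equal mixture of the one-unit and $(n-1)$-unit auctions as a universal experiment, with sampling error polynomial in $n$. Evaluating at $q=1/2$ shows that this mixture has $\Lambda^2\ge\binom{n-2}{\lfloor n/2\rfloor-1}$, which is exponential in $n$.

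## 6 Examples

### 6.1 RMAC When the Number of Bidders Changes

For single-item auctions $a_0=n-1$, $c_0=m-1$ and $a_1=c_1=1$. Theorems 2 and 3 give the following rates.

| Data | Width of order $\sqrt\epsilon$ | Critical case | Larger $n$ |
|---|---|---|---|
| Smooth $F_0$ | $n<2m$ | $\sqrt\epsilon\log(1/\epsilon)$ at $n=2m$ | $\epsilon^{m/n}$ |
| Worst case | $n<2m-1$ | $\sqrt{\epsilon\log(1/\epsilon)}$ at $n=2m-1$ | $\epsilon^{(m-1)/(n-1)}$ |

For uniform values and $n<2m$,
$$J_x+J_y=\frac{4m(m-1)}{\sqrt{n-1}\,(2m-n)(2m-n+2)}+\frac{4\sqrt{m-1}}{m+2}.$$
PKL log an auction with $n=2$. The constant is then $1+4\sqrt{m-1}/(m+2)$, which equals their heuristic value of $2$ at $m=2$.

### 6.2 RMAC With a Reserve Price

PKL's other auction counterfactual adds a reserve. This introduces a new term, which accounts for uncertainty about who participates.

**Theorem 5.** *Let $F_0$ be smooth with density $f$. Let $\mathcal G'$ be the single-item second-price auction with $m$ bidders and reserve $r\in(0,1)$, and let $R_0$ be its truthful revenue. Put $y(q)=q^{m-1}$ and $q_r=F_0(r)$. Then*
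$$\lim_{\epsilon\to0}\frac{R^\pm_\epsilon-R_0}{\sqrt{2\epsilon}}=\pm\left(\int_{q_r}^1g\sqrt{v_0'}\,dq+m\,r\,q_r^{m-1}\sqrt{\frac{f(r)}{x'(q_r)}}\right).$$

In the continuous version of PKL's experiment, values are uniform and $n=m=2$. The bounds are then
$$\tfrac13+r^2-\tfrac43r^3\ \pm\ 2\sqrt{2\epsilon}\,\big(r^2+(1-r)^2\big)+o(\sqrt\epsilon).$$

## 7 Conclusion

In position auctions, the first-order width of the RMAC bounds can be computed from the two allocation rules and the usual structural estimate. For smooth values or worst-case data, the rate can be read from the rules alone, before any bids are collected.

Our results concern symmetric play, continuous bids, a known bid distribution, and fixed auctions as $\epsilon\to0$. The regret bound applies to every bid that is used, rather than on average. Asymmetric play and multidimensional types, such as those in PKL's school choice example, would need other arguments.

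## 8 Appendix

Throughout, $\lambda=\sqrt{2\epsilon}$. The letters $C$ and $\kappa$ denote large and small positive constants independent of $\epsilon$. The lemmas are stated for $\mathcal G$ and apply equally to $\mathcal G'$.

### 8.1 Regret in Quantile Space

For a quantile function $u$ with distribution function $\hat F$, define
$$\Gamma^x_u(t,q)=\int_q^1(t-u(s))_+\,dx(s)+\int_0^q(u(s)-t)_+\,dx(s).\tag{2}$$
We drop the indices when they are clear. Put $U(t)=\int_0^1(t-u)_+\,dx=\int_0^tx(\hat F(s))\,ds$. Then
$$\Gamma(t,q)=U(t)-tx(q)+\int_0^qu\,dx=\int_{u(q)}^t\big(x(\hat F(s))-x(q)\big)\,ds.\tag{3}$$
The value of $\Gamma$ is unchanged by the *reflection* that replaces $t,q,u,x$ with $1-t$, $1-q$, $1-u(1-\cdot)$ and $x(1)-x(1-\cdot)$. So each estimate for upward deviations has a downward counterpart.

**Lemma 1.** *If $u$ is strictly increasing, a type $t$ that bids $\beta_u(q)$ against $H_u$ has regret $\Gamma_u(t,q)$. If $u,v$ are any quantile functions with $\sup_q\Gamma_u(v(q),q)<\epsilon$, then $\int n(1-q)x'u$ is a limit of revenues of $\epsilon$-BNE with type quantile function $v$.*

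*Proof.* The function $\beta_u$ is strictly increasing, so $H_u$ is atomless. The bid $\beta_u(q)$ receives $x(q)$ and pays $\int_0^qu\,dx$. Any bid $b$ receives $x(H_u(b))$ and pays at least $\int_0^{H_u(b)}u\,dx$. This is an equality for second-price, and follows from continuity of $\beta_u$ in the other formats. Optimal utility is therefore $U(t)$, and (3) gives the first claim.

For the second claim, apply the first to $(1-\eta)u(q)+\eta q$. By (2) this changes $\Gamma$ by at most $\eta$. Let $\eta\to0$. ∎

We next treat arbitrary equilibria. For a bid distribution $H$, the *pool* of a bid $b$ is the rank interval $I(b)=[H(b-),H(b)]$. Given $(\Theta,B)$, draw $Q$ uniformly from $I(B)$. Then $Q$ is uniform on $[0,1]$, and sorting bidders by $Q$ implements uniform tie-breaking.

**Lemma 2.** *Each $H$ determines a quantile function $u$, its pseudo-values, with $u=v_0$ almost everywhere when $H=H_{v_0}$. In every $\epsilon$-BNE with bid distribution $H$:*

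1. *Almost surely, $\Gamma_u(\Theta,\cdot)$ has average at most $\epsilon$ and maximum at most $n^2\epsilon$ on $I(B)$.*
2. *Revenue exceeds $\int n(1-q)x'u$ by an amount in $[0,n\epsilon]$.*

*Proof.* A bid $b$ with rank $q\in I(b)$ receives $x(q)$. Its expected payment $P(b,q)$ is $bx(q)$, $b$, or $\int_0^qH^{-1}dx$, according to the format. In each case $P(b,\cdot)$ is an affine function of $x$ on $I(b)$.

Let $U(t)$ be the supremum of the utilities available to type $t$ against $H$. It is convex, has slopes in $[0,x(1)]$, and vanishes at $0$. Hence $U(t)=\int_0^tx(\hat F)$ for a distribution function $\hat F$ on $[0,1]$. Let $u$ be its quantile function. The proof of Lemma 1 identifies $u$ when $H=H_{v_0}$.

We claim that
$$tx(q)-P(b,q)\le U(t)\qquad\text{for all }q\in I(b).\tag{4}$$
At the right endpoint of $I(b)$, take the limit of bids decreasing to $b$. At the left endpoint, take bids increasing to $b$; if $b=0$, the left side of (4) is zero there. The rest of the pool follows because the left side is affine in $x$.

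On $I(B)$ put $D(q)=U(\Theta)-\Theta x(q)+P(B,q)$. Its average is the bidder's regret, which is at most $\epsilon$. By (3),
$$D(q)=\Gamma(\Theta,q)+\Big[P(B,q)-\int_0^qu\,dx\Big].$$
The bracket is nonnegative, by (4) with $t=u(q)$. This proves the bound on the average, and taking expectations proves part 2.

Finally, $D$ is a nonnegative polynomial of degree at most $n-1$ on $I(B)$. Expand it in the Legendre polynomials of that interval, which are bounded by $1$. This shows that its maximum is at most $\sum_{j<n}(2j+1)=n^2$ times its average. ∎

The *envelopes* of $u$ at level $\bar\epsilon$ are the endpoints $l(q)\le u(q)\le h(q)$ of the interval $\{t\in[0,1]:\Gamma_u(t,q)\le\bar\epsilon\}$. The first integral in (2) decreases in $q$ and the second increases, so $l$ and $h$ are nondecreasing. Consequently, in any $\epsilon$-BNE, the type quantile function lies almost everywhere between the envelopes of the pseudo-values at level $n^2\epsilon$. If $H$ is atomless, level $\epsilon$ suffices.

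**Lemma 3.** *For bounded $\omega\ge0$, both $\int\omega(h-u)$ and $\int\omega(u-l)$ are at most $\big(8\bar\epsilon\int\omega^2/x'\big)^{1/2}$.*

*Proof.* For $q<s$, equation (2) gives $(h(q)-u(s))(x(s)-x(q))\le\bar\epsilon$.

Cut $[0,1]$ at $0=q_0<\dots<q_N$ into $N$ cells of $\omega$-mass $\delta$ and a last cell of smaller mass. Put $u_i=u(q_i)$, with $u_i=1$ for $i>N$. On the $i$th cell,
$$h-u\le u_{i+1}-u_{i-1}+\frac{\bar\epsilon}{x(q_{i+1})-x(q_i)},$$
where the last term is omitted for $i\ge N$. By Cauchy–Schwarz, $\delta^2\le(x(q_{i+1})-x(q_i))\int_{q_i}^{q_{i+1}}\omega^2/x'$. Summing over cells gives
$$\int\omega(h-u)\le2\delta+\frac{\bar\epsilon}\delta\int\frac{\omega^2}{x'}.$$
Optimize $\delta$. The bound for $l$ follows by reflection. ∎

Taking $\omega=x'$ shows that $l,h\to u$ almost everywhere as $\bar\epsilon\to0$. So for $H=H_{v_0}$, feasible type distributions converge weakly to $F_0$.

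**Lemma 4.** *Let $F_0$ be smooth, let $l,h$ be the envelopes of $v_0$ at level $\epsilon$, and put $\tau_i=\epsilon^{1/(a_i+1)}$. Then $h-l\le C\sqrt{\epsilon/x'}$ on $(0,1)$, and $h-v_0\ge\kappa\sqrt{\epsilon/x'}$ on $[\tau_0,1-\tau_1]$.*

*Proof.* Choose $L$ with $1/L\le v_0'\le L$, and let $d=h(q)-v_0(q)$. Since $v_0(1)=1$, we have $d\le L(1-q)$. On $[q,q+d/(2L)]$ it follows that $x'\ge2^{-n}x'(q)$ and $h(q)-v_0\ge d/2$. Hence $\epsilon\ge2^{-n}x'(q)d^2/(4L)$. Reflection gives the same bound for $v_0-l$.

Now let $d=\kappa\sqrt{\epsilon/x'(q)}$ with $q\in[\tau_0,1-\tau_1]$. For small $\kappa$, (1) gives $Ld\le\min(q,1-q)$. Then $v_0(q)+d\le v_0(q+Ld)\le1$, and $\Gamma(v_0(q)+d,q)\le2^nx'(q)Ld^2\le\epsilon$. ∎

### 8.2 A Sharp Inequality for Approximate Equilibria

The next lemma supplies the exact constants. Its proof splits regret into errors at individual thresholds, as in the theory of scoring rules (Schervish, 1989).

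**Lemma 5.** *Let $\omega\ge0$ be continuous with compact support in $(0,1)$, and let $\varphi>0$ be continuous on $[0,1]$. Put $\psi=\omega^2/(\varphi x')$, extended by zero to the endpoints. Uniformly over all $\epsilon$-BNE, with type distribution $F$, type quantile function $v$ and pseudo-values $u$,*
$$\Big|\int\omega(v-u)\Big|\le\frac\lambda2\Big(\int_0^1\varphi\,dq+\int_0^1\psi(F(t))\,dt+o(1)\Big).\tag{5}$$
*If, as $\epsilon\to0$, $F$ converges weakly to a law with quantile function $v_*$, then*
$$\limsup\frac1\lambda\Big|\int\omega(v-u)\Big|\le\int\omega\sqrt{v_*'/x'}.\tag{6}$$

*Proof.* Let $\Omega(q)=\int_0^q\omega$, and let $\hat F$ be the distribution function of $u$. By Fubini's theorem,
$$\int\omega(v-u)=\int_0^1\big(\Omega(\hat F(t))-\Omega(F(t))\big)\,dt.$$
Fix a small $\eta>0$. Below, $e$ denotes quantities that tend to zero with $\eta$, uniformly in $\epsilon$ and in the equilibrium.

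*Step 1: errors at a threshold.* Define the events
$$S_t^-=\{\Theta>t,\ Q<\hat F(t)\},\qquad S_t^+=\{\Theta\le t,\ Q>\hat F(t)\},\qquad S_t=S_t^-\cup S_t^+.$$
Then $F(t)-\hat F(t)=\Pr(S_t^+)-\Pr(S_t^-)$. One of the two events therefore has probability at least $\Delta(t)=|F(t)-\hat F(t)|$. On that event the uniform variable $Q$ stays on one side of $\hat F(t)$, so
$$\mathbb E\big[|Q-\hat F(t)|\,\mathbf 1_{S_t}\big]\ge\Delta(t)^2/2.\tag{7}$$
Also, (3) can be written as
$$\Gamma(\Theta,Q)=\int_0^1|x(\hat F(t))-x(Q)|\,\mathbf 1_{S_t}\,dt.\tag{8}$$

*Step 2: at most thresholds the errors are local.* Put $\kappa=\min_{q\le1-\eta}(x(q+\eta)-x(q))$ and $\delta=2n^2\epsilon/\kappa$. Call $t\in(\delta,1-\delta)$ *good* if $\hat F(t+\delta)-\hat F(t-\delta)\le\eta$. By Markov's inequality, the other thresholds have measure at most $2\delta+2\delta/\eta=O_\eta(\epsilon)$.

If $t$ is good and $\Theta>t$, every $q\in I(B)$ satisfies $q\ge\hat F(t)-2\eta$. Otherwise the part of (3) over $[t-\delta,t]$ gives $\Gamma(\Theta,q)\ge\delta\kappa>n^2\epsilon$, contradicting Lemma 2. Likewise, if $\Theta\le t$, every $q\in I(B)$ satisfies $q\le\hat F(t)+2\eta$.

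Let $\mathcal E$ be the event that $Q$ is within $2\eta$ of an endpoint of $I(B)$. For good $t$, we have shown that $S_t\subset\mathcal E$ and that $|Q-\hat F(t)|\le2\eta$ on $S_t$. In particular $\Delta(t)\le2\eta$.

*Step 3: weighted regret.* We claim that
$$\mathbb E[\varphi(Q)\Gamma(\Theta,Q)\mathbf 1_{\mathcal E}]\le\epsilon\Big(\int\varphi+e\Big).\tag{9}$$
Condition on $(\Theta,B)$. If $|I(B)|\le\sqrt\eta$, then $\varphi$ is within $e$ of its average on the pool, and $\Gamma$ has average at most $\epsilon$. If the pool is longer, then $\mathcal E$ has conditional probability at most $4\sqrt\eta$, and $\Gamma\le n^2\epsilon$. Averaging proves (9).

*Step 4: proof of (5).* Let $T$ be the set of good $t$ for which $F(t)$ is within $2\eta$ of the support of $\omega$. At other good thresholds, $\Omega(F)=\Omega(\hat F)$.

For $t\in T$, on $S_t$, both $Q$ and $\hat F(t)$ lie within $4\eta$ of $F(t)$, inside a fixed compact subset of $(0,1)$. Hence
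$$\varphi(Q)\,|x(\hat F(t))-x(Q)|\ge(1-e)\,(\varphi x')(F(t))\,|Q-\hat F(t)|.$$
Combining this with (7)–(9) gives
$$\int_T(\varphi x')(F)\,\Delta^2\,dt\le\lambda^2\Big(\int\varphi+e\Big).$$
On $T$, the arithmetic–geometric mean inequality gives
$$|\Omega(F)-\Omega(\hat F)|\le(\omega(F)+e)\Delta\le\frac{(\varphi x')(F)\,\Delta^2}{2\lambda}+\frac\lambda2\big(\psi(F)+e\big).$$
Integrate over $T$, and add $O_\eta(\epsilon)$ for the thresholds that are not good. Letting $\epsilon\to0$ and then $\eta\to0$ proves (5).

*Step 5: proof of (6).* By bounded convergence, $\int\psi(F(t))\,dt\to\int\psi\,dv_*=\int\varphi^{-1}d\nu$, where $d\nu=(\omega^2/x')\,dv_*$. The absolutely continuous part of $\nu$ has density $p=\omega^2v_*'/x'$.

Take $\varphi=\sqrt p$ clipped to $[1/M,M]$, and set $\varphi=M$ on a Lebesgue-null set carrying the singular part of $\nu$. Then
$$\frac12\Big(\int\varphi\,dq+\int\varphi^{-1}d\nu\Big)\le\int\sqrt p\,dq+\frac{1+\nu([0,1])}M.$$
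Approximate $\varphi$ in $L^1(dq+\nu)$ by continuous functions with the same bounds, apply (5) to each, and let $M\to\infty$. ∎

### 8.3 Proofs of Theorems

Consider a feasible law with type quantile function $v$. Let $u$ and $\tilde u$ be its pseudo-values in $\mathcal G$ and $\mathcal G'$. By Lemma 2, its counterfactual revenue is
$$R=\int wu+\int w(v-u)+\int w(\tilde u-v)+O(\epsilon).\tag{10}$$
The first term depends only on $H$. The third is uniformly $O(\sqrt\epsilon)$ by Lemma 3, because $w^2/y'$ is bounded.

For $H=H_{v_0}$, let $l,h$ be the envelopes of $v_0$ in $\mathcal G$ at level $\epsilon$. By Lemma 1, each is the type quantile function of an $\epsilon$-BNE with bid distribution $H$. Applying the second part of that lemma in $\mathcal G'$, with $u=v=h$ and with $u=v=l$, gives the lower bound in
$$\int w(h-l)\le W_\epsilon(H)\le\int w(h-l)+O(\sqrt\epsilon).\tag{11}$$
The upper bound follows from (10). It holds uniformly over all $H$ if we use the envelopes of the pseudo-values at level $n^2\epsilon$.

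A *truncation* of $w$ is a continuous $\omega$ with compact support in $(0,1)$ such that $0\le\omega\le w$, and $\omega=w$ outside small neighborhoods of $0$ and $1$.

**Proof of Theorem 1.**

*Upper bound.* Take feasible laws with $\epsilon\to0$. Their type distributions converge to $F_0$. Replace $w$ by a truncation $\omega$ in the two middle terms of (10). By (6), applied once in each game, their sum then has absolute value at most $\lambda(J_x+J_y+o(1))$.

By Lemma 3, the truncation error in $\mathcal G'$ is at most $C\lambda(\int(w-\omega)^2/y')^{1/2}$, and in $\mathcal G$ it is at most $C\lambda(\int(w-\omega)^2/x')^{1/2}$. For smooth $F_0$, Lemma 4 also bounds the latter error by $C\lambda\int(w-\omega)/\sqrt{x'}$. We may assume $J_x<\infty$. Under either hypothesis, the errors can then be made arbitrarily small multiples of $\lambda$.

*Lower bound.* Put $d_x=\sqrt{v_0'/x'}$ and $d_y=\sqrt{v_0'/y'}$. Choose a compact $K\subset(0,1)$ on which $v_0'$ is positive and continuous and the difference quotients of $v_0$ converge uniformly. By the theorems of Lusin and Egorov, $\int_Kw(d_x+d_y)$ can be made arbitrarily close to $J_x+J_y$, or arbitrarily large if that sum is infinite.

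Uniformly for $p\in K$, bounded $z$ and bounded $d\ge0$, equation (2) gives
$$\Gamma^x_{v_0}\big(v_0(p)+\lambda(v_0'(p)z+d),\ p+\lambda z\big)=\epsilon\big(d^2/d_x(p)^2+o(1)\big).$$
Therefore, with the same uniformity,
$$h(p+\lambda z)=v_0(p)+\lambda\big(v_0'(p)z+d_x(p)+o(1)\big).\tag{12}$$
The same expansion holds for $l$ with $-d_x$ in place of $d_x$.

Assign the type $h(q)$ to the logged bid of rank $q$. Fix $\mu\in(0,1)$ and define
$$\tilde u(s)=\max\Big\{h(s),\ \sup_{p\in K,\ p\le s}\big[h(p)+\mu\lambda d_y(p)\big]\Big\}.$$
This function is nondecreasing. It is at most $1$ for small $\epsilon$, since $v_0(\max K)<1$. As $\tilde u\ge h$,
$$\Gamma^y_{\tilde u}(h(q),q)=\int_0^q(\tilde u(s)-h(q))_+\,dy(s).$$

Fix $q$. Only points $p\in K$ with $p\le q$ and $h(p)+\mu\lambda d_y(p)>h(q)$ affect this integral. If there are none, it is zero. Otherwise, (12) and the monotonicity of $h$ place all such points within $O(\lambda)$ of $q$. Evaluate $v_0'$, $y'$ and $d_y$ at any one of them. Then (12) gives, for $s\le q$,
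$$(\tilde u(s)-h(q))_+\le\big(\mu\lambda d_y-v_0'\cdot(q-s)+o(\lambda)\big)_+.$$
So, uniformly in $q$,
$$\Gamma^y_{\tilde u}(h(q),q)\le\frac{y'\mu^2\lambda^2d_y^2}{2v_0'}+o(\epsilon)=\mu^2\epsilon+o(\epsilon).$$
Lemma 1 now gives
$$R^+_\epsilon\ge\int w\tilde u\ge R_0+\lambda\int_Kw(d_x+\mu d_y)-o(\lambda).$$
Let $\mu\to1$ and enlarge $K$. The reflected construction has types $l$ and pseudo-values $\tilde u\le l$, and gives the bound for $R^-_\epsilon$.

When the type distribution is exactly $F_0$, only the third term of (10) needs an upper bound. For the lower bound, use the same construction with $v_0$ in place of $h$ and $0$ in place of $d_x$. ∎

**Proof of Theorem 2.** By Lemma 4 and monotonicity, $h\le h(\tau_0)=O(\tau_0)$ on $[0,\tau_0]$. Similarly $1-l=O(\tau_1)$ on $[1-\tau_1,1]$. These two intervals contribute $O(\tau_0^{c_0+1}+\tau_1^{c_1+2})=O(\epsilon^\gamma)$ to $\int w(h-l)$.

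By Lemma 4 and (1), the remaining ranks contribute an amount of order
$$\sqrt\epsilon\int_{\tau_0}^{1/2}s^{\,c_0+1-(a_0+1)/2}\,\frac{ds}s+\sqrt\epsilon\int_{\tau_1}^{1/2}s^{\,c_1+2-(a_1+1)/2}\,\frac{ds}s.$$
This has the stated order in each of the three cases. Now apply (11). ∎

**Proof of Theorem 3.** The equivalence in the statement follows from (1).

*The case $\gamma^*>1/2$.* For the lower bound, apply Theorem 1 with $v_0(q)=\int_0^qg^2/\|g\|_2^2$. Then $J_x+J_y=\int g\sqrt{v_0'}=\|g\|_2$.

For the upper bound, truncate $w$ to $\omega$ in the middle terms of (10). By Lemma 3, this costs an arbitrarily small multiple of $\lambda$, uniformly in $H$. Put $g_\omega=\omega/\sqrt{x'}+\omega/\sqrt{y'}$. Apply (5) in the two games with
$$\varphi_x=\delta+\frac{\omega g_\omega}{\|g_\omega\|_2\sqrt{x'}},\qquad\varphi_y=\delta+\frac{\omega g_\omega}{\|g_\omega\|_2\sqrt{y'}}.$$
Then $\int(\varphi_x+\varphi_y)=2\delta+\|g_\omega\|_2$, and $\psi_x+\psi_y\le\|g_\omega\|_2$ pointwise. The two games share the type distribution $F$, so the two bounds sum to at most $\lambda(\|g\|_2+\delta+o(1))$. This bounds the deviation on each side of $\int wu$. Let $\delta\to0$.

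*Upper bounds for $\gamma^*\le1/2$.* Use (11) for general $H$, and put $s_i=\epsilon^{1/a_i}$. Ranks outside $[s_0,1-s_1]$ have $w$-mass $O(\epsilon^{\gamma^*})$. By Lemma 3, the other ranks contribute at most $C(\epsilon\int_{s_0}^{1-s_1}w^2/x')^{1/2}$. By (1), this is $O(\sqrt{\epsilon\log(1/\epsilon)})$ if $\gamma^*=1/2$, and $O(\epsilon^{\gamma^*})$ if $\gamma^*<1/2$.

*Lower bound for $\gamma^*<1/2$.* Take $v_0(q)=1/4+q/2$. By (2), $\Gamma(0,q)\le x(q)$ and $\Gamma(1,q)\le x(1)-x(q)$. Hence $l=0$ on $[0,\kappa s_0]$ and $h=1$ on $[1-\kappa s_1,1]$. On both intervals $h-l\ge1/4$, and (11) gives the claim.

*Lower bound for $\gamma^*=1/2$.* Suppose $a_0=2c_0$. The case $a_1=2(c_1+1)$ follows by reflection. Put
$$\tau=\epsilon^{1/(2a_0)},\qquad L=\log(1+1/\tau),\qquad v_0(q)=\frac{\log(1+q/\tau)}L.$$
For $q\in[\tau,1/2]$ we have $v_0'\ge1/(3Lq)$ on $[q,2q]$. Let $d(q)=\kappa\sqrt{\epsilon/(Lq^{a_0})}$. For small $\epsilon$ we have $3Ld\le1$, so $v_0(q)+d\le v_0(2q)\le1$. For small $\kappa$,
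$$\Gamma(v_0(q)+d,q)\le d\cdot3Lqd\cdot Cq^{a_0-1}\le\epsilon.$$
By (11), the width is at least $\int_\tau^{1/2}w(q)d(q)\,dq$. This has order $\sqrt{\epsilon/L}\,\log(1/\tau)\asymp\sqrt{\epsilon\log(1/\epsilon)}$. ∎

**Proof of Theorem 4.** Put $M(q)=\max_kx_k'(q)$.

The weights of a position auction are the Bernstein coefficients of its allocation rule. Degree elevation keeps these coefficients monotone and preserves the first and last. So every rule $y$ with at most $n$ bidders is also an $n$-bidder rule, and $y'\le M$. Hence $\Lambda^2\le\sup M/x'$.

Conversely, take $y=x_k$ and $v_0'=(1-\delta)p+\delta$, where $p$ is a continuous density supported near a point $q\in(0,1)$. Let $\delta\to0$ and then shrink the support. This gives $\Lambda^2\ge x_k'(q)/x'(q)$. Thus $\Lambda^2=\sup M/x'$.

Let $X\sim\mathrm{Bin}(n-2,1-q)$ have variance $\sigma^2$. Then $x_k'(q)=(n-1)\Pr(X=k-1)$. By Stirling's formula,
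$$\max_j\Pr(X=j)=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma}\qquad\text{uniformly as }\sigma\to\infty.\tag{13}$$
Since $\int x'\le1$, Fatou's lemma gives
$$\Lambda^2\ge\int_0^1M\ge(1-o(1))\sqrt{\frac n{2\pi}}\int_0^1\frac{dq}{\sqrt{q(1-q)}}=(1-o(1))\sqrt{\frac{\pi n}2}.$$

For the upper bound, put $s(z)=z(n-z)/n$ and $\zeta=s^{-1/2}+s^{-1}\log n$. Both terms are log-convex, so $\zeta$ is convex. The normalizing constant is $Z=\sum_{k=1}^{n-1}\zeta(k)=(1+o(1))\pi\sqrt n$. A direct calculation gives $s(1+\mathbb EX)\le1+\sigma^2$. By Jensen's inequality, the proposed auction satisfies
$$x'(q)=\frac{n-1}Z\,\mathbb E\,\zeta(1+X)\ge\frac{n-1}Z\left[\frac1{\sqrt{1+\sigma^2}}+\frac{\log n}{1+\sigma^2}\right].$$

Fix $\delta>0$. For large $n$, $\max_j\Pr(X=j)$ is at most $(1+\delta)/\sqrt{2\pi}$ times the bracket. This follows from (13) when $\sigma$ exceeds a constant depending on $\delta$, and from the term $\log n$ otherwise. Therefore $\Lambda^2\le(1+\delta)Z/\sqrt{2\pi}$, which matches the lower bound as $\delta\to0$. ∎

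**Proof of Theorem 5.** Put $z_r=\sqrt{f(r)/x'(q_r)}$, which equals $d_x(q_r)/v_0'(q_r)$. The truthful revenue is $R_0=\int w\max(v_0,r)-rq_r^m$.

*Upper bound.* We may assume that the integral in the statement is finite. Take a feasible law, with type distribution $F$ and quantile function $v$. Call a bidder *active* if her counterfactual bid is at least $r$, and let $\rho$ be the probability of being inactive.

For small $\epsilon$ we have $F(r/2)\ge2\kappa$. If $\rho<\kappa$, active bidders with types at most $r/2$ have mass at least $\kappa$. Expected regret is then at least $(r/2)\int_0^\kappa y$, which exceeds $\epsilon$ for small $\epsilon$. Hence $\rho\ge\kappa$.

Every bid of at least $r$ therefore wins with probability at least $y(\kappa)$. Comparing with the bids $0$ and $r$ shows that active types exceed $r-C\epsilon$, and that inactive types are at most $r+C\epsilon$. So $F(r-C\epsilon)\le\rho\le F(r+C\epsilon)$. Since $l\le v\le h$, expansion (12) at $q_r$ gives
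$$|\rho-q_r|\le\lambda(z_r+o(1)).\tag{14}$$

Now give each inactive bidder type and bid $r-\epsilon$. Give each active bidder the type $\max(\Theta,r)$, and leave her bid unchanged. The result is an $\epsilon$-BNE of the auction without a reserve, for three reasons:

- Truthful bidding is optimal in both auctions, so the formerly inactive bidders have no regret.
- Raising an active type to $r$ can only reduce its regret.
- The payoffs of all bids of at least $r$ increase by the same amount, $\epsilon y(\rho)$.

The new equilibrium has type quantile function $\max(v,r)+O(\epsilon)$. Its revenue is $\tilde R=R+r\rho^m+O(\epsilon)$.

Apply (6) with $v_*=\max(v_0,r)$, and remove the truncation by Lemma 3. This gives
$$\Big|\tilde R-\int w\max(v,r)\Big|\le\lambda\int_{q_r}^1wd_y+o(\lambda).$$
The functions $\max(v,r)$ and $\max(v_0,r)$ agree below rank $q_r-o(1)$. By (12), Lemma 4 and dominated convergence,
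$$\Big|\int w\big(\max(v,r)-\max(v_0,r)\big)\Big|\le\lambda\int_{q_r}^1wd_x+o(\lambda).$$
Finally, (14) gives $r|\rho^m-q_r^m|\le\lambda mrq_r^{m-1}z_r+o(\lambda)$. Adding these three estimates proves the upper bound.

*Lower bound.* Take the types $v\in\{h,l\}$ and the corresponding $\tilde u$ from the proof of Theorem 1, with $K$ a compact interval in $(q_r,1)$. Let rank $q$ bid $0$ if $v(q)<r$, and bid $\max(\tilde u(q),r)+\eta q$ otherwise.

Inactive bidders have zero regret, and $\tilde u<r$ at their ranks. An active bidder has regret at most
$$\Gamma^y_{\max(\tilde u,r)}(v(q),q)+\eta\le\Gamma^y_{\tilde u}(v(q),q)+\eta,$$
where the inequality uses (2) and $v(q)\ge r$. The law is therefore feasible for small $\eta$.

As $\eta\to0$, its revenue tends to $\int w\max(\tilde u,r)-r\rho^m$. By (12), $\rho=q_r-\lambda z_r+o(\lambda)$ when $v=h$, and $\rho=q_r+\lambda z_r+o(\lambda)$ when $v=l$. Revenue thus moves up or down, respectively, by at least
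$$\lambda\Big(\int_Kw(d_x+\mu d_y)+mrq_r^{m-1}z_r\Big)-o(\lambda).$$
Let $\mu\to1$ and let $K$ exhaust $(q_r,1)$. ∎
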